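# Sharp Finite-Time Lower Bounds for the Two-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a finite-time minimax lower bound for the two-armed bandit problem that is tight up to an additive constant. It replaces the pair of configurations of Kulkarni and Lugosi by a chain of $k$ configurations. Write $\log_j$ for the $j$-times iterated logarithm. In units of gap over divergence, the worst-case regret on the chain is at least $\log n-\log_k n-O(1)$. For a rule that does not know the horizon, it is at least $\log n+\log_2 n+\cdots+\log_{k-1}n-O(1)$ for infinitely many $n$. We give matching rules for finite classes drawn from a one-parameter exponential family, and for Gaussian arms with a known gap, where $k=\infty$. For the original pair, in the nonarithmetic case, we determine the minimax regret to within $o(1)$.

**Key Words:** two-armed bandit, minimax regret, lower bound, iterated logarithm, unknown horizon

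## 1 Introduction

The two-armed bandit problem goes back to [17, 19]. A player repeatedly pulls one of two arms and collects a reward drawn from that arm's unknown distribution. If the two means differ by $\Delta$, the regret after $n$ pulls is $\Delta$ times the expected number of pulls of the worse arm. Lai and Robbins [12] proved that the best achievable regret is asymptotically a multiple of $\log n$. The multiple for general classes of configurations was found in [1, 7].

Kulkarni and Lugosi [10] gave a finite-time minimax version of the lower bound. They compare two configurations that differ in one arm, by a Kullback-Leibler divergence $I$, and show that one of the two regrets is at least $(1-o(1))(\Delta/I)\log n$. Other finite-time lower bounds appear in [2, 13]. The sharpest bound we know for the pair follows from an inequality of Garivier, Ménard and Stoltz [6], and is $(\Delta/I)(\log(nI)-\log\log n-o(1))$. Second-order terms of size $\log\log n$ for a fixed configuration are studied in [6, 8]. For Gaussian arms with known gap, Garivier, Kaufmann and Lattimore [5] identified the leading term $(\log n)/(2\Delta)$. Their rule uses the horizon, and their upper bound has a remainder of order $(\log n)^{7/8}/\Delta$.

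In this paper we find all the unbounded terms of the minimax regret. Under a given configuration, a rule pays both for ruling out an alternative and for occasionally mistaking the configuration for another one. A two-point argument charges these costs to different configurations. We show that along a chain of configurations they add, and that each new link contributes one more iteration of the logarithm (Theorem 1). The resulting bounds are tight up to a constant, with and without knowledge of the horizon (Theorems 3 and 4).

For example, take unit-variance Gaussian arms with known gap $\Delta\le1$, and put $N=2n\Delta^2$. For $N\geq 1$ the minimax regret is $(\log N+O(1))/(2\Delta)$, uniformly in $n$ and $\Delta$. No argument based on a fixed finite number of configurations can prove this. When the horizon is unknown, $\log N$ must be replaced by the sum of all the positive iterated logarithms of $N$. For the pair of [10] we also identify the constant term (Theorem 2), which is strictly larger than the one given by [6].

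## 2 Formulation and Bounds

A configuration $\Theta$ is a pair of reward distributions with finite, distinct means. Its gap $\Delta(\Theta)$ is the distance between the means. An adaptive allocation rule $\Phi$ chooses each arm as a function of the earlier choices and rewards and of a random seed. If $T_n$ counts the pulls of the worse arm up to time $n$, the regret is $R_n(\Theta)=\Delta(\Theta)E_\Theta T_n$. The minimax regret of a class $\mathcal S$ is
$$M_n(\mathcal S)=\inf_\Phi\sup_{\Theta\in\mathcal S}R_n(\Theta).$$
In this infimum the rule may depend on $n$.

We call $\Theta\to\Theta'$ a *link* if the better arm of $\Theta$ has the same distribution in $\Theta'$ but is the worse arm there. Let $f$ and $f'$ be the densities of the other arm, the *changed* arm, under $\Theta$ and $\Theta'$, and let $Y_1,Y_2,\ldots$ be its successive rewards. Put
$$S_s=\sum_{i=1}^s\log\frac{f(Y_i)}{f'(Y_i)},\qquad I(\Theta,\Theta')=E_\Theta S_1,\qquad V(\Theta,\Theta')=\operatorname{Var}_\Theta S_1,$$
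and let $\sigma(b)=\inf\{s:S_s\ge b\}$. All links are assumed to have finite divergence $I(\Theta,\Theta')$. The pair in [10] is a link with equal gaps.

A *chain* of length $k$, $2\le k\le\infty$, is a sequence $\Theta_1\to\Theta_2\to\cdots$ of $k$ configurations. It has *parameters* $\Delta,I>0$ if
$$\Delta(\Theta_j)\ge\Delta\ \text{ for all } j,\qquad \frac{\Delta(\Theta_j)}{I(\Theta_j,\Theta_{j+1})}\ge\frac\Delta I\ \text{ for all } j<k.$$
Given such a chain and a rule, write
$$\rho_t=\frac I\Delta\,\sup_jR_t(\Theta_j),\qquad N=nI.$$

**Example.** Take distributions $P_0,P_1,\ldots$ with increasing means. Assign those of even index to arm 1 and the others to arm 2, and let $\Theta_j$ consist of $P_{j-1}$ and $P_j$. If the divergences are finite, this is a chain. When $P_j$ is normal with mean $j\Delta$ and variance one, we call it the *Gaussian staircase*. Each of its links has $I=2\Delta^2$ and $V=2I$.

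For $y\ge0$ define
$$\log_0y=y,\qquad \log_{j+1}y=\log\max(1,\log_jy),\qquad \log_\infty y=0,\qquad L_k(y)=\sum_{1\le j<k}\log_jy.$$
Note that $\log_{j+1}y\le\frac12\log_jy$. For finite $k\geq 2$ and large $y$, $e^{-L_k(y)}$ is the derivative of $\log_{k-1}y$. Also, for $y\ge1$ and $1\le k\le\infty$,
$$\int_{\log y}^ye^{-L_\infty(z)}dz=1,\qquad \int_{\log y}^ye^{-L_k(z)}dz\le2+\log_{k-1}y. \tag{1}$$
These are immediate if $y\le e$, and the second is also immediate if $k=1$. Otherwise the substitution $z=e^u$ replaces $(k,y)$ by $(k-1,\log y)$, and we repeat.

Finally, let $h(x)=-x\log x-(1-x)\log(1-x)$, and define for $x\ge0$
$$F_1(x)=0,\qquad F_{j+1}(x)=\int_0^xe^{F_j(y)}dy.$$
Thus $F_2(x)=x$ and $F_3(x)=e^x-1$. By induction $F_j\le F_{j+1}$, and we put $F_\infty=\lim_jF_j$.

**Theorem 1** *Consider any chain of length $k$ with parameters $\Delta,I$, and any adaptive allocation rule. Let $m$ and $n$ be integers with $1\le m\le n/2$ such that $\delta=\rho_n/(mI)\le1/2$. Then*
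$$\rho_n\ \ge\ F_k\left(e^{-\epsilon}\,I\sum_{t=2m}^ne^{-\rho_t}\right),\qquad\text{where }\ \epsilon=\frac{\delta\rho_n+h(\delta)}{1-\delta}.$$

To apply the theorem we invert $F_k$. If $F_k(G)\le y<\infty$, then
$$G\le3+\log_{k-2}y\quad(k<\infty),\qquad\qquad G<1\quad(k=\infty). \tag{2}$$
Indeed, $F_\infty(x)=\int_0^xe^{F_\infty}$ by monotone convergence, so $F_\infty(x)=-\log(1-x)$ wherever it is finite. For finite $k$, suppose $G>3$ and set
$$y_2=G-3,\quad y_{j+1}=e^{y_j},\qquad x_2=G-2,\quad x_{j+1}=x_j+2e^{1-j}.$$
Then $F_j(x_j)\ge y_j+j-1$ for all $j\geq 2$, because inductively
$$F_{j+1}(x_{j+1})\ge F_j(x_j)+2e^{1-j}e^{F_j(x_j)}\ge j-1+2y_{j+1}\ge y_{j+1}+j.$$
Since $x_k<G$, we get $y\ge y_k$, and so $\log_{k-2}y\ge G-3$.

**Corollary 1** *For every such chain, every $n\ge2$ and every rule,*
$$\sup_jR_n(\Theta_j)\ge\frac\Delta I\left(\log_1N-\log_kN-5\right).$$

**Proof.** We may assume $N\ge e^5$ and $\rho_n\le\log N$. Take $m=\lceil n/4\rceil$. Then $\delta<0.14$ and $\delta\rho_n<0.7$, so $\epsilon<2$. The sum in Theorem 1 has at least $n/4$ terms, each at least $e^{-\rho_n}$. By (2),
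$$\frac N4\,e^{-2-\rho_n}\le3+\log_{k-1}N\le4e^{\log_kN}.$$
Take logarithms and use $2+\log16<5$. □

A rule that has to serve all horizons at once does worse.

**Corollary 2** *For every such chain and every fixed rule,*
$$\limsup_{n\to\infty}\left(\sup_jR_n(\Theta_j)-\frac\Delta I\,L_k(N)\right)\ge0.$$

**Proof.** Suppose $\rho_t\le L_k(tI)-\gamma$ for some $\gamma>0$ and all large $t$. Take $m=\lceil(\log n)^3\rceil$. Then $\rho_n\le(1+o(1))\log n$ and $\epsilon\to0$. The argument $G$ of $F_k$ in Theorem 1 satisfies
$$G\ge e^{\gamma-\epsilon}\int_{2mI}^Ne^{-L_k(y)}dy.$$
For finite $k$ this gives $G\ge(e^\gamma-o(1))\log_{k-1}N$, whereas (2) gives $G\le(1+o(1))\log_{k-1}N$.

For $k=\infty$, the integral of $e^{-L_\infty}\le e^{-L_4}$ over $[\log N,2mI]$ is at most $\log_3(2mI)-\log_4N$, which tends to zero. Hence $G\ge e^\gamma-o(1)$ by (1), again contradicting (2). □

**Remark.** The case $k=2$ of Corollary 1 is not new. Inequality (6) of [6] gives $\rho_n\ge\log N-\log\log N-o(1)$ for a pair. A third configuration already removes the term $-\log\log N$, at the price of $-\log_3N$. Corollary 2 gains $\log\log N$ even for a pair. For $k=\infty$, Theorem 1 resembles Kraft's inequality, and $L_\infty$ is the series familiar from the coding of integers [16].

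For a pair we can also find the constant term. Suppose that $f$ and $f'$ define equivalent measures, that $V<\infty$, and that $S_1$ is nonarithmetic under $\Theta$. By renewal theory [18, Chapter VIII], as $b\to\infty$ the overshoot $S_{\sigma(b)}-b$ converges in law under $\Theta$ to a variable $\chi$ that has a density, and its mean converges to $E\chi<\infty$. Put
$$\kappa=E\chi+\log Ee^{-\chi}.$$
This is the overshoot correction known from sequential testing [4, 15]. Jensen's inequality shows that $\kappa>0$.

**Theorem 2** *Let $\Theta\to\Theta'$ be a link with divergence $I$ that satisfies these conditions, with both gaps equal to $\Delta$. Then*
$$M_n(\{\Theta,\Theta'\})=\frac\Delta I\left(\log N-\log\log N+\kappa\right)+o(1),$$
$$\inf_\Phi\ \limsup_{n\to\infty}\left(\max(R_n(\Theta),R_n(\Theta'))-\frac\Delta I\log N\right)=\frac\Delta I\,\kappa.$$

The remaining results show that Corollaries 1 and 2 are tight for every $k$. Let $\mathcal H_\Delta$ be the class of all configurations with unit-variance Gaussian arms and gap $\Delta$. For $0<\eta\le1/2$, call $\mathcal S\subset\mathcal H_\Delta$ *$(k,\eta)$-separated* if there are numbers $z_1,\ldots,z_k$ such that each configuration in $\mathcal S$ has some $z_i$ between its means, at distance at least $\eta\Delta$ from both. By convention, $\mathcal H_\Delta$ is $(\infty,1/2)$-separated.

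**Theorem 3** *Let $0<\Delta\le1$, $1\le k\le\infty$ and $N=2n\Delta^2$. Suppose $\mathcal S\subset\mathcal H_\Delta$ is $(k,\eta)$-separated. There is a constant $c$, depending only on $\eta$, such that*

*(a) $2\Delta\,M_n(\mathcal S)\le\log_1N-\log_kN+c$ for every $n$;*

*(b) a single rule satisfies $2\Delta\,R_n(\Theta)\le L_k(N)+c$ for all $n$ and all $\Theta\in\mathcal S$.*

For $k=1$ the regret is bounded, as was known from [11]; see also [2].

**Corollary 3** *There is a universal constant $c$ such that the following hold for $0<\Delta\le1$, with $N=2n\Delta^2$.*

*(i) For every $n\ge2$, $\ |2\Delta\,M_n(\mathcal H_\Delta)-\log_1N|\le c$.*

*(ii) For every $n\ge2$ and every finite $k\ge2$,*
$$\Big|\,2\Delta\sup_{\mathcal S\subset\mathcal H_\Delta,\ |\mathcal S|\le k}M_n(\mathcal S)-(\log_1N-\log_kN)\Big|\le c.$$

*(iii) Some rule has $2\Delta\sup_{\mathcal H_\Delta}R_n\le L_\infty(N)+c$ for all $n$. Every rule has $2\Delta\sup_{\mathcal H_\Delta}R_n\ge L_\infty(N)-1$ for infinitely many $n$.*

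**Proof.** For the lower bounds, apply Corollaries 1 and 2 to the Gaussian staircase. For the upper bounds, use Theorem 3. Any $k$ configurations are $(k,1/2)$-separated by the midpoints of their means. □

**Corollary 4** *Fix $0<\Delta\le1/2$, and let $\mathcal S$ consist of the configurations in $\mathcal H_\Delta$ with both means in $[0,1]$. Then, as $n\to\infty$,*
$$M_n(\mathcal S)=\frac1{2\Delta}\left(\log n-\log_{\lfloor1/\Delta\rfloor}n\right)+O(1).$$

**Proof.** Let $k=\lfloor1/\Delta\rfloor$. The class contains the first $k$ configurations of the staircase. It is $(k,\eta)$-separated by $z_i=i/(k+1)$, with $2\eta\Delta=\Delta-1/(k+1)>0$. □

Now let $\mathcal S$ be any finite class that contains a link. Let $C$ be the largest value of $\Delta(\Theta)/I(\Theta,\Theta')$ over its links, and call a link *tight* if it attains $C$. The larger mean increases along a link, so the chains of tight links have a largest length $k<\infty$.

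**Theorem 4** *Suppose that every link in $\mathcal S$ has $V<\infty$, and that at most one tight link leaves each configuration. Then*
$$M_n(\mathcal S)=C(\log n-\log_kn)+O(1).$$
*Moreover, some rule has $\max_{\mathcal S}R_n\le C\,L_k(n)+O(1)$ for all $n$, and every rule has $\max_{\mathcal S}R_n\ge C\,L_k(n)-O(1)$ for infinitely many $n$.*

**Remark.** Both hypotheses hold when the rewards come from the interior of a one-parameter natural exponential family, since the divergence then increases strictly with the mean of the changed arm under $\Theta'$. We do not treat classes in which two tight links leave the same configuration. For an arithmetic pair, which Theorem 2 excludes, Theorem 4 still gives the regret up to $O(1)$.

## 3 A Truncated Change-of-Measure Lemma

In this section we fix a link $\Theta\to\Theta'$ with divergence $I$ and variance $V$. The rewards of each arm are regarded as an i.i.d. sequence drawn in advance. Let $T_t$ count the pulls of the changed arm, and put $T'_t=t-T_t$. Thus $T_t$ counts mistakes under $\Theta$, and $T'_t$ counts mistakes under $\Theta'$.

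The next lemma uses the data-processing argument of [6], including its device of turning a bounded variable into an event. What we add is the truncation: the *first* $m$ mistakes under $\Theta$ control the mistakes *beyond* the first $m$ under $\Theta'$. Because these two counts are disjoint, the lemma can be iterated along a chain.

**Lemma 1** *Let $m\ge1$ and $t\ge2m$ be integers, and put $A=E_\Theta\min(T_t,m)$. If $x=A/m<1$, then*
$$E_{\Theta'}\left[(T'_t-m)^+-(T'_{t-m}-m)^+\right]\ge m\exp\left(-\frac{IA+h(x)}{1-x}\right).$$

**Proof.** Let $\tau=\min(T_t,m)$. We first check that
$$(T'_t-m)^+-(T'_{t-m}-m)^+\ge m-\tau.$$
This is clear if $\tau=m$. If $\tau<m$, the first term equals $t-\tau-m$ and the second is at most $t-2m$.

Let $U$ be uniform on $\{0,\ldots,m-1\}$ and independent of everything else, and put $D_t=\{\tau\le U\}$. Given $\tau$, this event has probability $1-\tau/m$. Hence $P_\Theta(D_t)=1-x$, and
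$$E_{\Theta'}\left[(T'_t-m)^+-(T'_{t-m}-m)^+\right]\ge m\,P_{\Theta'}(D_t). \tag{3}$$

Let $\mathcal G_s$ be generated by $U$, the seed, all rewards of the unchanged arm, and $Y_1,\ldots,Y_s$. With this information the rule can be run until it asks for $Y_{s+1}$, so $\{T_t\le s\}\in\mathcal G_s$. Therefore $\tau$ is a bounded stopping time and $D_t\in\mathcal G_\tau$.

The two measures agree on $\mathcal G_0$, and their likelihood ratio on $\mathcal G_\tau$ is $e^{S_\tau}$. By Wald's identity their divergence on $\mathcal G_\tau$ is $IA$. With $q=P_{\Theta'}(D_t)$, the data-processing inequality gives
$$IA\ge(1-x)\log\frac{1-x}q+x\log\frac x{1-q}\ge(1-x)\log\frac1q-h(x).$$
Solving for $q$ and using (3) finishes the proof. □

For the upper bounds we need two standard estimates. Under $\Theta'$, $e^{S_s}$ is a nonnegative martingale with mean one, so
$$P_{\Theta'}\{\sigma(b)<\infty\}\le e^{-b}. \tag{4}$$
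Next, for any integer $s_0\ge0$ with $s_0I<b$,
$$E_\Theta\max(s_0,\sigma(b))\le\frac bI+1+\frac V{I^2}+\frac{s_0^2V}{(b-s_0I)^2}. \tag{5}$$
To see this, bound the left side by $E_\Theta\sigma(b)+s_0P_\Theta\{\sigma(b)\le s_0\}$. Lorden's inequality [14] says that the mean overshoot is at most $E_\Theta S_1^2/I$, so Wald's identity gives $E_\Theta\sigma(b)\le b/I+1+V/I^2$. Kolmogorov's inequality bounds the probability by $s_0V/(b-s_0I)^2$.

## 4 Proofs of Theorems 1–4

**Proof of Theorem 1.** Write $\Delta_j=\Delta(\Theta_j)$ and $I_j=I(\Theta_j,\Theta_{j+1})$. Let $T^j_t$ count the pulls of the worse arm of $\Theta_j$, and put
$$A_j(t)=E_{\Theta_j}\min(T^j_t,m),\qquad u_j(t)=\frac I\Delta\,\Delta_j\,E_{\Theta_j}(T^j_t-m)^+.$$
Then $(I/\Delta)\Delta_jA_j(t)+u_j(t)\le\rho_t$. By the definition of the parameters, for $j<k$ and $t\le n$,
$$I_jA_j(t)\le\rho_t-u_j(t),\qquad x:=A_j(t)/m\le\delta.$$
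Since $h$ increases on $[0,1/2]$,
$$\frac{I_jA_j(t)+h(x)}{1-x}=I_jA_j(t)+\frac{xI_jA_j(t)+h(x)}{1-x}\le\rho_t-u_j(t)+\epsilon.$$
Lemma 1 and $\Delta_{j+1}\ge\Delta$ now give, for $2m\le t\le n$,
$$u_{j+1}(t)-u_{j+1}(t-m)\ge mI\,e^{-\epsilon-\rho_t}\,e^{u_j(t)}. \tag{6}$$

Let $r=\lfloor n/m\rfloor$, $G_1=0$ and $G_i=G_{i-1}+mIe^{-\epsilon-\rho_{im}}$. We claim that $u_j(im)\ge F_j(G_i)$ for $1\le i\le r$. This holds for $j=1$. If it holds for $j$, then (6) and the monotonicity of $F_j$ give
$$u_{j+1}(im)\ge\sum_{l=2}^i(G_l-G_{l-1})e^{F_j(G_l)}\ge\int_0^{G_i}e^{F_j(y)}dy=F_{j+1}(G_i).$$
Hence $\rho_n\ge u_j(rm)\ge F_j(G_r)$ for every finite $j\le k$, and so $\rho_n\ge F_k(G_r)$.

Finally, $\rho_t$ is nondecreasing and the blocks $[im,(i+1)m)$, $2\le i\le r$, cover $[2m,n]$. Therefore $G_r\ge e^{-\epsilon}I\sum_{t=2m}^ne^{-\rho_t}$. □

**Proof of Theorem 2.** Put $\nu=Ee^{-\chi}$. As $b\to\infty$,
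$$I\,E_\Theta\sigma(b)=b+E\chi+o(1),\qquad P_{\Theta'}\{\sigma(b)<\infty\}=E_\Theta e^{-S_{\sigma(b)}}=(\nu+o(1))e^{-b}. \tag{7}$$
We treat the two assertions together. For the first, let $\beta_t=\log N-\log\log N$ for all $t$. For the second, let $\beta_t=\log(tI)$. In both cases $I\sum_{t\le n}e^{-\beta_t}\sim\log n$.

*Upper bounds.* Fix $\gamma>0$ and let $b_t=(\beta_t+\log\nu)^++\gamma$. At time $t$, pull the changed arm if and only if the observed part of the walk $S$ has never reached $b_t$. Then $T_n\le\sigma(b_n)$, and a pull of the other arm at time $t$ implies $\sigma(b_t)<\infty$. By (7),
$$\frac I\Delta R_n(\Theta)\le\beta_n+\kappa+\gamma+o(1),\qquad\frac I\Delta R_n(\Theta')\le(e^{-\gamma}+o(1))\log n.$$
The first bound is eventually the larger, and $\gamma$ is arbitrary.

*Lower bounds.* Let
$$v(z)=\inf_\tau\left(I\,E_\Theta\tau+z\,P_{\Theta'}\{\tau<\infty\}\right),$$
where $\tau$ runs over the stopping times of $Y_1,Y_2,\ldots$. By conditioning on $\mathcal G_0$, we may also allow stopping times of $(\mathcal G_s)$.

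We use the optimality of the one-sided sequential probability ratio test [3, 15]: there is a constant $z_0>0$ such that, for every $z>z_0$, the infimum is attained by $\sigma(\log(z/z_0))$. From (7) and $z_0\nu\ge1+\log(z_0\nu)$ we obtain, as $z\to\infty$,
$$v(z)=\log(z/z_0)+E\chi+z_0\nu+o(1)\ge\log z+\kappa+1-o(1). \tag{8}$$

Suppose that one of the lower bounds fails, and let $m=\lceil(\log n)^3\rceil$. Then there is a $\gamma>0$ such that, for infinitely many $n$, some rule has
$$\rho_t\le\beta_t+\kappa-\gamma\qquad(2m\le t\le n). \tag{9}$$
The error terms below are uniform over these $t$.

Take $\tau$ and $D_t$ from the proof of Lemma 1. Let $\tau^*=\tau$ on $D_t$. Off $D_t$, let $\tau^*$ be the first $s>\tau$ with $S_s-S_\tau\ge2\log n$. We have $P_\Theta(D_t^c)\le\rho_n/(mI)=O((\log n)^{-2})$. Applying (7) and (4) to the walk restarted at $\tau$ gives
$$I\,E_\Theta\tau^*\le\rho_t+o(1),\qquad P_{\Theta'}\{\tau^*<\infty\}\le P_{\Theta'}(D_t)+n^{-2}.$$
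Choose $z=e^{\beta_t-\gamma}$, which tends to infinity and is $O(n)$. Comparing the cost of $\tau^*$ with (8), and using (9), we get $z\,P_{\Theta'}(D_t)\ge1-o(1)$. Summing (3) over multiples of $m$ now yields
$$\rho_n\ge mI\sum_{i=2}^{\lfloor n/m\rfloor}P_{\Theta'}(D_{im})\ge(e^\gamma-o(1))\,mI\sum_{i=2}^{\lfloor n/m\rfloor}e^{-\beta_{im}}=(e^\gamma-o(1))\log n.$$
This contradicts (9) at $t=n$. □

**Proof of Theorem 3.** Put $I=2\Delta^2\le2$. We may assume $N\ge1$, since $2\Delta R_n\le N$ for any rule. For $0\le j\le\infty$, define thresholds for the two parts of the theorem by
$$\text{(a)}\quad b_j(t)=\log_1N-\log_{j+1}N+2,\qquad\qquad\text{(b)}\quad b_j(t)=L_{j+1}(tI)+2.$$
They are nondecreasing in $j$ and $t$, and in case (b) they do not involve $n$. Let $B=\log_1N-\log_kN$ in case (a), and $B=L_k(N)$ in case (b). For $d\le k-1$,
$$b_d(n)+\tfrac12\,\mathbf 1_{\{d+2\le k\}}\log_{d+1}N\le B+2. \tag{10}$$
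If $d=k-1$, which includes $d=k=\infty$, this is an equality. Otherwise it follows from $\frac12\log_{d+1}N\ge\log_{d+2}N\ge\log_kN$ in case (a), and from $L_{d+1}+\log_{d+1}=L_{d+2}\le L_k$ in case (b).

*The rule.* We compare a leader with a challenger, in the manner of [12]. Pull each arm once. After $t\ge2$ pulls, call the arm with more pulls the *leader*, breaking ties arbitrarily, and call the other arm the *challenger*. Let $s$ be the challenger's number of pulls, and let $w_t=(tI)^{1/3}/I$.

- If $s>w_t$, pull the arm with the larger sample mean.
- If $s\le w_t$, pull the leader if the challenger is *dismissed*, and the challenger otherwise.

Dismissal is decided afresh at each $t$. Let $x$ be the leader's sample mean, let $X_1,\ldots,X_s$ be the challenger's rewards, and put
$$W=\max_{0\le i\le s}\ 2\Delta\sum_{l\le i}(x-X_l),\qquad d(x)=\#\{i:z_i>x\}.$$
For finite $k$, the challenger is dismissed if $d(x)<k$ and $W\ge b_{d(x)}(t)$. For $k=\infty$, it is dismissed if $W\ge b_\infty(t)$.

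*Estimation errors.* Fix a configuration in $\mathcal S$, with means $\mu$ and $\mu-\Delta$. For finite $k$, let $z$ be one of its separating points and put $d=d(z)\le k-1$. For $k=\infty$, put $d=\infty$.

Let $\mathcal E_t$ be the event that, for both arms, the average of the first $i$ rewards differs from the true mean

- by less than $\eta\Delta$ for all $i\ge\min(w_t,t/2)$, and
- by less than $1/(2\Delta w_t)$ for all $i\ge t/2$.

By the maximal inequality for exponential martingales, the probability that an arm's average deviates by at least $\xi$ at some $i\ge u$ is at most $2e^{-u\xi^2/2}$. Hence $P(\mathcal E_t^c)\le g(tI)$, where
$$g(y)=4\exp\left(-\tfrac14\eta^2\min(y^{1/3},y/2)\right)+4\exp\left(-\tfrac18y^{1/3}\right).$$
Thus $I\sum_{t\geq 2}P(\mathcal E_t^c)\le\int_0^\infty g$, a constant that depends only on $\eta$.

*Counting mistakes.* Let $Y_i$ be the rewards of the worse arm and $Y'_i$ those of the better arm. Put
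$$S_i=2\Delta\sum_{l\le i}(\mu-Y_l),\qquad S'_i=2\Delta\sum_{l\le i}(\mu-\Delta-Y'_l).$$
These are the walks of the links of $\mathcal H_\Delta$ that leave and enter our configuration, respectively. So (5) applies to $S$, with $V=2I$, and (4) applies to $S'$. Let $b=b_d(n)+1$.

Suppose that $\mathcal E_t$ holds and that the worse arm is pulled at time $t+1\le n$. Then $s\le w_t$, since otherwise the sample means are correctly ordered. The leader has at least $t/2$ pulls, so replacing $x$ by the leader's true mean changes $W$ by at most one. There are two cases.

1. The worse arm is the challenger and is not dismissed. For finite $k$ we have $x>z$, so $d(x)\le d<k$. For any $k$ it follows that $W<b_d(n)$, and therefore $s<\sigma(b)$.
2. The worse arm is the leader and the better arm is dismissed. For finite $k$ we have $x<z$, so $d+1\le d(x)<k$. For any $k$ it follows that $d+2\le k$ and $\sup_iS'_i\ge b_{d+1}(t)-1$. By (4), this has probability at most $e^{1-b_{d+1}(t)}$.

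Let $s_0=\lfloor b/(2I)\rfloor$. Once the worse arm has been pulled $\max(s_0,\sigma(b))$ times, case 1 is impossible and $t\ge s_0$. Consequently
$$I\,ET_n\le I+\int_0^\infty g+I\,E\max(s_0,\sigma(b))+\mathbf 1_{\{d+2\le k\}}\frac Qe,\qquad Q=I\sum_{s_0\le t<n}e^{2-b_{d+1}(t)}. \tag{11}$$
By (5), the third term is at most $b+I+4$.

We claim that $Q\le\log_{d+1}N+7$. In case (a), $Q\le\max(1,\log_{d+1}N)$. In case (b), the summands are nonincreasing and at most one, and $(s_0+1)I\ge b/2$. Hence
$$Q\le2I+\int_{[b/2,N]}e^{-L_{d+2}(y)}dy.$$
The integrand is at most $1/y$. If $d=0$, then $b=3$ and the integral is at most $\log N$. If $d\ge1$, then $b\ge\log N$. The part over $[b/2,b]$ is then at most $\log2$, and the rest is at most $2+\log_{d+1}N$ by (1). This proves the claim.

Combining it with (10) and (11) gives $2\Delta R_n=I\,ET_n\le B+c$. □

**Proof of Theorem 4.** Take a longest chain of tight links. It has parameters $\Delta=\min_j\Delta(\Theta_j)$ and $I=\Delta/C$. Since $\log_j(nI)=\log_jn+O(1)$ for each $j\ge1$, the lower bounds follow from Corollaries 1 and 2.

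*The rule.* Define the *depth* of a configuration as the number of links in the longest chain of tight links that starts from it, or zero if there is none. Depths are at most $k-1$. By the uniqueness hypothesis, a tight link that ends at depth $d$ starts at depth $d+1$.

Choose $\eta\in(0,1)$ such that $\Delta(\Theta)/I(\Theta,\Theta')\le(1-\eta)^3C$ for every link that is not tight. Choose $K>0$ such that $|\mathcal S|e^{-K}\max_\Theta\Delta(\Theta)\le\eta C/2$. Let $b_j(t)$ and $B$ be as in the previous proof, with $I=1$ and $N=n$; case (a) will bound $M_n(\mathcal S)$ and case (b) will give the single rule. At time $t$, give a tight link that starts at depth $j$ the threshold $b_j(t)+K$. Give every other link the threshold $(\log t)/(1-\eta)$.

Use the previous rule with $w_t=t^{1/3}$ and two changes.

- Estimate each arm's distribution by maximum likelihood among the distributions that occur in $\mathcal S$, and compare the means of the estimates when $s>w_t$.
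- Dismiss the challenger if some $\Xi\in\mathcal S$ has the leader, with its estimated distribution, as its better arm, and the walk of every link leaving $\Xi$ has reached its threshold within the challenger's $s$ rewards.

Undefined likelihood ratios may be set to one.

Fix $\Theta\in\mathcal S$ of depth $d$. Let $\mathcal E_t$ be the event that both estimates are correct at all sample sizes $i\ge\min(w_t,t/2)$. A wrong density $\tilde f$ has likelihood at least that of the true density $f$ with probability at most $(\int\sqrt{f\tilde f})^i$. So $\sum_tP_\Theta(\mathcal E_t^c)<\infty$. On $\mathcal E_t$, a mistake again falls under one of two cases.

*The worse arm is the challenger and is not dismissed.* Taking $\Xi=\Theta$ shows that $s<\sigma_\ell$ for some link $\ell$ leaving $\Theta$, where $\sigma_\ell$ is the passage time of its walk $S^\ell$ over its threshold at time $n$. Let
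$$s_0=\lceil(1-\eta)C\log n/\Delta(\Theta)\rceil.$$
If $\ell$ is not tight and has divergence $I_\ell$, its threshold is at most $(1-\eta)I_\ell s_0$. Hence
$$E_\Theta(\sigma_\ell-s_0)^+\le\sum_{i\ge s_0}P_\Theta\{S^\ell_i<(1-\eta)I_\ell\,i\}=O(1).$$
The last step is the Hsu-Robbins theorem [9]: for i.i.d. variables with finite variance, the probabilities that the average deviates from the mean by a fixed amount are summable.

If $d=0$, this case therefore costs at most $(1-\eta)C\log n+O(1)$ in regret. If $d\ge1$, there is exactly one tight link $\ell$ leaving $\Theta$. For it, $I_\ell s_0=(1-\eta)\log n+O(1)$, while $b_d(n)\sim\log n$. So (5) gives $E_\Theta\max(s_0,\sigma_\ell)\le b_d(n)/I_\ell+O(1)$, and the cost is at most $C\,b_d(n)+O(1)$.

*The worse arm is the leader and the better arm is dismissed.* The configuration $\Xi$ responsible satisfies $\Xi\to\Theta$, and the walk of this link has reached its threshold. By (4), links that are not tight cause at most $|\mathcal S|\sum_tt^{-1/(1-\eta)}=O(1)$ expected mistakes. A tight link into $\Theta$ exists only if $d+2\le k$. For both choices of thresholds,
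$$\sum_{t<n}e^{-b_{d+1}(t)}\le\log_{d+1}n+O(1).$$
By the choice of $K$, this case costs at most $\frac12\eta C\,\mathbf 1_{\{d+2\le k\}}\log_{d+1}n+O(1)$.

Now add the two costs. If $d=0$, then $R_n(\Theta)\le(1-\eta/2)C\log n+O(1)\le CB+O(1)$. If $d\ge1$, then (10) gives $R_n(\Theta)\le CB+O(1)$. This proves both upper bounds. □
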